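# Ranked UCB Bandits: Nearly Linear Regret in the Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranked bandit builds a list of $K$ items by running one bandit algorithm at each position. With UCB1 or KL-UCB at the positions, it is a standard baseline in online learning to rank. Kveton et al. (2015) found it about three times worse than CascadeKL-UCB, whose $n$-step regret is $O(\log n)$, and attributed the difference to a factor of $K$. We show that the factor is nearly $n$ for ranked bandits as originally defined. On *every* cascading bandit with $2\le K<L$ and $L$ distinct attraction probabilities in $(0,1)$, their regret is at least $n/\mathrm{polylog}(n)$. On the benchmark of Kveton et al., with duplicates replaced at random, it is linear. For $K=2$ it is linear almost surely. Skipping duplicates restores logarithmic regret in the cascade model, but not when items are correlated.

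## 1 Introduction

In the *cascade model* (Craswell et al., 2008), a user reads a list of $K$ items from the top and clicks on the first one that they find attractive. Kveton et al. (2015) introduced its learning variant, *cascading bandits*, and gave two algorithms with logarithmic regret. The older approach is the *ranked bandit* of Radlinski et al. (2008), in which each position learns separately from its own clicks.

In this paper, we ask how much cascading bandits gain over ranked bandits. Kveton et al. explain the gain by a factor of $K$, and Katariya et al. (2016) repeat this explanation. It is plausible, because the first position solves an ordinary stochastic bandit, the second faces one after the first settles, and so on. We show that this reasoning fails. A short mistake at the first position can mislead a lower position for an exponentially long time. When the best items are tied, the lower position can be misled forever.

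We make four contributions, each for both UCB1 and KL-UCB. First, we prove that ranked bandits have regret at least $n/(\log n)^C$ on every cascading bandit with distinct attraction probabilities in $(0,1)$. Second, we prove linear regret on the family that Kveton et al. use in their lower bound and experiments. Third, we trace both failures to the treatment of duplicates, by showing that a variant which skips them has regret $O(\log n)$. Finally, we construct five correlated items on which that variant also has nearly linear regret.

Sections 2 and 3 give the background and definitions. Section 4 states and discusses the results. Section 5 covers related work and Section 6 concludes. The appendices contain the proofs.

## 2 Background

Ranked bandits imitate the greedy algorithm for maximum coverage. If each position runs an adversarial bandit algorithm such as Exp3, they collect a $1-1/e$ fraction of the optimal clicks, up to a sublinear term (Radlinski et al., 2008). This guarantee does not cover UCB algorithms, because rewards below the first position are not identically distributed.

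In the cascade model the greedy list is optimal, so regret is measured against the optimum itself. On a fixed problem, CascadeUCB1 and CascadeKL-UCB have regret $O(\log n)$ (Kveton et al., 2015, Theorems 2 and 3). This order is optimal among consistent algorithms on the family $B_{\mathrm{LB}}$ defined below (their Theorem 4).

## 3 Ranked Bandits

### 3.1 Setting

There are $L$ items and $2\le K<L$. At each step $t$, a preference vector in $\{0,1\}^L$ is drawn independently from a fixed distribution. The agent shows a list $A_t$ of $K$ distinct items, and the user clicks on the first attractive one, if any. This is a *generalized cascading bandit*. It is a *cascading bandit* when the coordinates are independent.

Item $e$ attracts with probability $\bar w(e)$, and we label the items so that $\bar w(1)\ge\dots\ge\bar w(L)$. Let $f(A)$ be the probability of a click on list $A$. We define
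$$\tilde R(n)=\sum_{t=1}^n\Big(\max_A f(A)-f(A_t)\Big),\qquad R(n)=\mathbb E[\tilde R(n)].$$

For $0<\Delta<p<1$, the cascading bandit $B_{\mathrm{LB}}(L,K,p,\Delta)$ has $K$ *optimal* items with attraction probability $p$ and $L-K$ *suboptimal* items with attraction probability $p-\Delta$.

### 3.2 Algorithms

Each position keeps its own statistics. Let $T_t(e)$ be the number of times it proposes item $e$ in $t$ steps, and let $S_t(e)$ be the total reward of those proposals. The position will always be clear from context. Its upper confidence bound (UCB) is $U_t(e)=u(\mu,s,t)$, where $s=T_{t-1}(e)$, $\mu=S_{t-1}(e)/s$, and
$$\text{UCB1:}\quad u=\mu+\sqrt{\kappa\log t/s},\qquad \kappa\in[1.5,2],$$
$$\text{KL-UCB:}\quad u=\max\{q\in[\mu,1]: sD_{\mathrm{KL}}(\mu\|q)\le\phi(t)\},\qquad \phi(t)=\log t+3\log\log t.$$

We write **RankedUCB** for the algorithm of Radlinski et al. (2008) with either UCB. Each step proceeds as follows.

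1. For $k=1,\dots,K$, position $k$ proposes its item with the largest UCB.
2. The proposal is shown at position $k$ unless it is already shown above. Such a *duplicate* is replaced by an item not shown above.
3. Each position updates the statistics of its proposal. The reward is one if the proposal was shown and clicked at that position, and zero otherwise.

**SkipUCB** differs only in that each position maximizes its UCB over the *available* items, meaning those not shown above. In RankedUCB, all items count as available.

### 3.3 Initialization

An item that a position has never proposed has an infinite UCB there. Each position breaks ties by any rule, possibly randomized, that uses only its own history.

## 4 Analysis

Throughout, $c$ and $C$ are positive constants that depend only on the problem and may change from line to line. In particular, they do not depend on $n$, $t$, or the parameters $b$ and $M$ below. Bounds of the form $C\log t$ are meant for $t\ge2$.

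### 4.1 A Single Position

Let $\bar S_t(e)$ be the sum of the conditional means of the rewards in $S_t(e)$, each given the past and the current list. For any $\delta>0$, with probability at least $1-2KLe^{-8\delta X}$,
$$|S_t(e)-\bar S_t(e)|\le\delta T_t(e)+X\quad\text{for all positions, items, and steps.}\tag{1}$$
This is Ville's inequality for the supermartingales $\exp(\pm8\delta(S_t-\bar S_t)-8\delta^2T_t)$. It holds under any law of the clicks, and implies that (1) holds almost surely for some finite $X$. Unless stated otherwise, we fix $X$ so that $2KLe^{-8\delta X}=1/2$.

We create bad luck by *muting*. To mute item $e$ at position $k$ a total of $m$ times, we modify the first $m$ steps in which that position proposes $e$. In each of them, if $e$ is shown there, the user is drawn conditionally on not being attracted by $e$.

Let $\mathbb Q$ be the resulting law. Suppose that the items are independent, or that only position 1 is muted. Then every event $\mathcal E$ satisfies
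$$\mathbb P(\mathcal E)\ge(1-\bar w(1))^{\text{total number of mutings}}\,\mathbb Q(\mathcal E).\tag{2}$$

Our first lemma says that $O(b)$ mutings control the first position for $e^{\Omega(b)}$ steps.

**Lemma 1.** *Let $0$, $1$, and the attraction probabilities be pairwise at least $5\delta$ apart. Let $z$ be the most attractive item and $\bar w(x)<\bar w(y)<\bar w(z)$. At position 1, mute $x$, $y$, and $z$ respectively $0$, $b$, and $Mb$ times, and every other item $M^2b$ times. If (1) holds and the integers $M$ and $b$ are large, there are steps $\sigma_1<\sigma_2$ with*
$$cb\le\log\sigma_1\le Cb,\qquad cMb\le\log\sigma_2\le CMb,$$
*such that position 1 obeys the following schedule in all but $C\log t$ of the first $t$ steps, for every $t$:*
$$x\text{ in }[1,\sigma_1],\qquad y\text{ in }(\sigma_1,\sigma_2],\qquad z\text{ in }(\sigma_2,\infty).$$
*The scheduled proposals are not muted. Moreover, $x$ is proposed at a step $t>\sigma_1$ only if $T_{t-1}(x)\le C\log t$.*

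Our second lemma is deterministic. It says that after a poor start, a position cannot keep two empirical means much above the reward rate of the best fixed item.

**Lemma 2.** *Let $0<\rho<\rho''<1$, and let $t_0$ be large in terms of $\rho$, $\rho''$, and $L$. Suppose that a position of RankedUCB earns nothing in the first $t_0$ steps, and that $S_t(e)\le\rho t$ for all $e$ and $t$. Then, for every $t$, at most one item has $S_t(e)>\rho''T_t(e)$.*

Both lemmas are proved in Appendix B.

### 4.2 Lower Bounds

**Theorem 1.** *Consider any cascading bandit with $1>\bar w(1)>\dots>\bar w(L)>0$, and any rule for replacing duplicates. For all large $n$, the regret of RankedUCB satisfies*
$$R(n)\ge\frac{n}{(\log n)^C}.$$

*Proof.* The details are in Appendix A.1. First, we mute $O(\log\log n)$ proposals, so that position 1 shows item $K+1$, then item $K$, and then item $1$. Second, we show that the middle positions are undisturbed. Third, position $K$ adopts item $K$ and keeps proposing it after position 1 takes it. It thereby collects $\Omega((\log n)^2)$ observations of item $K$ with a low average. Finally, position $K$ moves to item $K+1$ and does not retry item $K$ by step $n$. ∎

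**Theorem 2.** *Consider any problem $B_{\mathrm{LB}}(L,K,p,\Delta)$, and replace duplicates uniformly at random. With positive probability, RankedUCB satisfies*
$$\liminf_{n\to\infty}\tilde R(n)/n>0.$$
*Hence $R(n)=\Theta(n)$. If $K=2$, this probability is one.*

*Proof.* The details are in Appendix A.2. Position 1 shows each optimal item a constant fraction of the time, so position 2 must alternate among items to avoid duplicates. By Lemma 2, a poor start prevents it from doing so well. For $K=2$, we show that no poor start is needed. Its UCBs can absorb only $O(\sqrt{t\log t})$ duplicates, and the switches of position 1 cause more than that. ∎

### 4.3 Skipping Duplicates

**Theorem 3.** *On any cascading bandit with $\bar w(1)<1$ and $\bar w(K)>0$, the regret of SkipUCB is $O(\log n)$.*

*Proof.* See Appendix A.3. Mistakes above a position only increase the chance that it is examined, so its UCBs remain optimistic. ∎

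**Theorem 4.** *There is a generalized cascading bandit with $L=5$ and $K=2$, whose greedy list is unique and optimal, on which SkipUCB has $R(n)\ge n/(\log n)^C$ for all large $n$.*

*Proof.* See Appendix A.4. Items with overlapping audiences take the role of duplicates. ∎

### 4.4 Discussion

On $B_{\mathrm{LB}}$, the ratio between the regrets of RankedUCB and CascadeKL-UCB is $\Theta(n/\log n)$. No algorithm could give a larger ratio, because regret is at most $n$. Theorem 1 shows that, up to logarithmic factors, this separation needs neither ties nor a particular replacement rule.

Our results are asymptotic. The exponent $C$ can be large and the slope in Theorem 2 can be small, so we make no prediction for the horizon $10^5$ used by Kveton et al. Their paper also does not specify how duplicates were handled in its experiment. Theorems 2 and 3 show that this detail decides whether the regret is linear or logarithmic.

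## 5 Related Work

Radlinski et al. (2008) experiment with a UCB1 variant of their algorithm. Slivkins et al. (2013, Appendix A) give evidence that UCB-style ranked algorithms should have strong guarantees, and describe these as beyond their techniques. Their version does not update the positions below a click, and we do not analyze it. Our benchmark is the optimal list, so we do not contradict any $(1-1/e)$-approximation guarantee.

Combes et al. (2015) give asymptotically optimal algorithms under cascade feedback. Vial et al. (2022) prove the minimax rate $\tilde\Theta(\sqrt{nL})$ and a lower bound of $\Omega(\sqrt{nLK})$ for CascadeUCB1, on problems that vary with $n$. We know of no earlier superlogarithmic lower bound for RankedUCB on a fixed cascading bandit.

The closest negative result is that of Besson and Kaufmann (2018) for multi-player bandits. Two selfish UCB players can reach identical statistics and then collide forever, because both lose their reward. This cannot happen between the first two positions of a ranked bandit, since the first is unaffected by duplicates.

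Several of our ingredients are known. Initial bad luck gives the regret of UCB a polynomial tail (Audibert et al., 2009; Fan and Glynn, 2021), which is the idea behind Lemma 1. Logarithmically many corrupted rewards can mislead UCB (Jun et al., 2018), and logarithmic exploration is too little under abrupt changes (Garivier and Moulines, 2011). In our setting, the users are stationary and the algorithm corrupts its own data. Coquelin and Munos (2007) show that nested UCBs can be very slow in tree search. Kalvit and Zeevi (2021) show that UCB1 balances tied arms, and we prove the weak form of this fact that we need.

## 6 Conclusions

The advantage of cascading bandits over ranked UCB bandits is a factor of nearly $n$. Skipping duplicates removes it for independent items, but does not make ranked bandits consistent for correlated ones.

We leave open whether the logarithmic factor in Theorem 1 is necessary, and whether Theorem 2 holds almost surely for $K\ge3$.

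## A Proofs of Main Theorems

These proofs use the elementary Lemmas 3 and 4 from Appendix B.

### A.1 Proof of Theorem 1

Let $\alpha=\prod_{i<K}(1-\bar w(i))$, and let $5\delta$ be $\alpha$ times the smallest distance among $0,\bar w(L),\dots,\bar w(1),1$. We mute as follows.

- At position 1, follow Lemma 1 with $(x,y,z)=(K+1,K,1)$.
- At each position $1<k<K$, mute every item other than $k$ a total of $M^2b$ times.
- At position $K$, leave item $K$ unmuted, mute item $K+1$ a total of $Mb$ times, and mute every other item $M^2b$ times.

Here $M$ is a large constant, and $b=\Theta(\log\log n)$ is chosen so that Lemma 1 gives $\sigma_1\ge(\log n)^2$. We work under $\mathbb Q$, on event (1), with $n$ large.

The schedule of a position $1<k<K$ is to propose item $k$. A step is *regular* for a position if all positions above it follow their schedules. Let $I(t)$ count the irregular steps up to $t$ for the position under discussion.

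**Middle positions.** Fix $1<k<K$ and suppose that $I(t)\le C_1\log t$. We show by induction on $t$ that $T_t(e)\le C_2\log t$ for all $e\ne k$.

Let $r_k=\bar w(k)\prod_{i<k}(1-\bar w(i))$. In regular steps, item $k$ has mean reward at least $r_k$. In regular steps after $\sigma_2$, every other item has mean reward at most $r_k-5\delta$.

We have $T_{t-1}(k)\ge(t-1)/L-1$. This follows from Lemma 4(b) when $t\le b$, and from the induction hypothesis when $t>b$. By (1), $U_t(k)\ge r_k-2\delta$ once $t$ exceeds a constant that does not depend on $C_2$.

For large $M$, we have $C_2\log\sigma_2<M^2b$. So all proposals of $e\ne k$ up to step $\min\{t-1,\sigma_2\}$ are muted, and
$$S_{t-1}(e)\le(r_k-4\delta)T_{t-1}(e)+X+I(t).$$
Lemma 4(a) closes the induction, with $C_2$ depending only on $C_1$ and the problem. Induction on $k$ now gives $I(t)\le C\log t$ for position $K$.

**The last position.** Let $r=\alpha\bar w(K+1)\ge5\delta$. Call the items other than $K$ and $K+1$ *idle*. In regular steps:

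- item $K$ has mean reward at least $r$ up to $\sigma_1$, and is a duplicate in $(\sigma_1,\sigma_2]$;
- item $K+1$, when not muted, has mean reward at least $r$ after $\sigma_1$;
- idle items have mean reward at most $r-5\delta$ after $\sigma_2$.

Let $m=\lceil2Mb/\delta\rceil$. For large $M$, we have $m+1<M^2b$ and $\sigma_1^2<\sigma_2$. Let $\tau$ and $\tau'$ be the steps of the $(Mb+1)$-st and $m$-th proposals of item $K+1$. By Lemma 4(b), up to $\tau'$ each idle item is proposed at most $m+1$ times and earns nothing. So item $K$ is proposed in all but $L(m+1)$ of the steps up to $\tau'$.

*Claim 1: $\tau'\le\sigma_1^2$.* Suppose not, and let $\sigma_1^2/2<t\le\sigma_1^2$. Then $S_{t-1}(K)\le\sigma_1+I(t)$ and $T_{t-1}(K)\ge\sigma_1^2/3$. So $U_t(K)\to0$ uniformly as $b\to\infty$. By Lemma 3(a),
$$U_t(K+1)\ge1-\sigma_1^{-1/m}\ge1-e^{-c/M}.$$
Hence item $K$ is proposed in none of these steps. There are more than $L(m+1)$ of them, a contradiction.

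*Claim 2: for $\tau'<t\le n$, if item $K$ has not been proposed since $\tau'$, then $U_t(K)\le2\delta$.* At step $\tau$, the empirical mean of item $K$ is at most
$$U_\tau(K)\le U_\tau(K+1)\le2\sqrt{\frac{2\log\sigma_1}{Mb}}\le\delta$$
for large $M$. Also $\tau>b$, and $T_{\tau-1}(K)\ge(\tau-1)/L-1$ by Lemma 4(b). If $\tau\le\sigma_1$, then (1) would make this mean at least $r-2\delta\ge3\delta$. Therefore $\tau>\sigma_1$, and
$$T_{\tau-1}(K)\ge\sigma_1/2\ge(\log n)^2/2.$$
In steps $\tau,\dots,\tau'$, item $K$ earns at most $I(\sigma_1^2)\le Cb$. Its empirical mean is then at most $\delta+o(1)$, and its confidence radius is $o(1)$ up to step $n$. This proves the claim.

*Claim 3: for $\tau'<t\le n$, item $K$ is not proposed, and idle items have $T_t(e)\le\max\{m+1,C\log t\}$.* We use induction on $t$. Since $\tau>\sigma_1$,
$$S_{t-1}(K+1)\ge(r-\delta)T_{t-1}(K+1)-Mb-X-I(t).$$
Moreover, $Mb+X+I(t)\le\delta T_{t-1}(K+1)$. For $t\le\sigma_1^3$, this holds because the count is at least $m$ and $X+I(t)\le Cb\le Mb$. For larger $t$, the count is at least $t/2$ by the induction hypothesis.

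Thus $U_t(K+1)\ge r-2\delta\ge3\delta$, and Claim 2 excludes item $K$. As at the middle positions, all proposals of idle items up to $\min\{t-1,\sigma_2\}$ are muted. They therefore satisfy $S_{t-1}(e)\le(r-4\delta)T_{t-1}(e)+X+I(t)$, and Lemma 4(a) closes the induction.

**Regret.** By Claims 1 and 3, position $K$ proposes item $K+1$ in all but $\mathrm{polylog}(n)$ of the first $n$ steps. Each such list contains item $K+1$ and loses at least $\alpha(\bar w(K)-\bar w(K+1))$. By (2),
$$R(n)\ge cn\,(1-\bar w(1))^{KLM^2b}.$$
Since $M$ is fixed and $b=O(\log\log n)$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Let $r=p(1-p)$. Take independent uniform variables $\xi_{t,k}$, and let the item $e$ shown at position $k$ attract the user if $\xi_{t,k}\le\bar w(e)$. Statements about large $t$ hold almost surely. The constants $c$ and $C$ are deterministic, while those hidden in $O(\cdot)$ may be random.

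We use the following *strong law*. For bounded nonnegative adapted variables, the partial sums equal $1+o(1)$ times the partial sums of their conditional means, plus $O(1)$ (Williams, 1991, Sections 12.13–12.15).

**Step 1: position 1.** By Lemma 4(c), every item is proposed infinitely often. By (1) and Lemma 4(a), suboptimal items are proposed $O(\log t)$ times. By the law of the iterated logarithm, an empirical mean after $s$ proposals has error $O(\sqrt{\log\log s/s})$.

Take the most frequently proposed item up to $t$, and let $t'\ge t/L$ be the step of its last proposal. Its UCB at $t'$ is at most $p+C\sqrt{\log t/t}$. By Lemma 3(d), an optimal item with count $s$ at that step has UCB at least $p+c\min\{1,\sqrt{\log t'/s}\}$. Comparing the two gives a constant $\gamma>0$ such that, for optimal $e$ and large $t$,
$$T_t(e)\ge\gamma t,\qquad c\sqrt{\log t/t}\le U_t(e)-p\le C\sqrt{\log t/t}.\tag{3}$$

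**Step 2: fixed items at position 2.** From now on, statistics refer to position 2 unless stated otherwise. Let $a_t$ be the top item. The reward for proposing $e$ would be
$$Y_t(e)=\mathbb 1\{a_t\ne e,\ \xi_{t,1}>\bar w(a_t),\ \xi_{t,2}\le\bar w(e)\}.$$
Fix $\rho$ with $(1-p)\max\{(1-\gamma)p,\,p-\Delta\}<\rho<r$. Step 1 and the strong law give
$$S_t(e)\le\sum_{s\le t}Y_s(e)\le\rho t\quad\text{for all }e\text{ and large }t.\tag{4}$$
By (1) with small $\delta$,
$$S_t(e)\le\rho T_t(e)+O(\log t)\quad\text{for suboptimal }e.\tag{5}$$

**Step 3: a condition for linear regret.** Call a step *bad* if position 2 proposes a duplicate or a suboptimal item, and let $N_t$ count the bad steps up to $t$. In a bad step, the list is suboptimal with conditional probability at least $(L-K)/(L-1)$. By the strong law, it suffices to prove $\liminf N_t/t>0$. We claim that this follows from the condition below.

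$(\star)$ For some $\rho''<r$, at each large $t$, all items but at most one satisfy $S_t(e)\le\rho''T_t(e)+o(t)$.

In a step that is not bad, the mean reward is at least $r$. So $S_t(e)\ge rT_t(e)-N_t-o(t)$ for every $e$. Under $(\star)$, all items but one have counts $O(N_t)+o(t)$. The remaining item then earns at least $rt-O(N_t)-o(t)$. By (4), $N_t=\Omega(t)$.

**Step 4: positive probability.** Fix $\rho''\in(\rho,r)$. By (4), for large $t_0$, the event
$$\Big\{\textstyle\sum_{t_0<s\le t}Y_s(e)\le\rho t\text{ for all }e\text{ and all }t>t_0\Big\}$$
has probability at least $1/2$. It is independent of the event that $\xi_{s,2}>p$ for all $s\le t_0$. When both occur, Lemma 2 gives $(\star)$. This proves the first assertion.

**Step 5: a dichotomy for $K=2$.** Fix $\rho'\in(\rho,r)$ and $0<\gamma'<\min\{\gamma,1/L\}$ with $\rho/(1-L\gamma')<\rho'$. Let $V_t=\min\{U_t(1),U_t(2)\}$. Some item attaining this minimum is not proposed at step $t$. So Lemma 3(c) gives $V_{t+1}\le(1+4/(t\log t))V_t$.

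Suppose that $t$ is large and $V_t\ge\rho'$. We show that both optimal items have counts at least $\gamma't$. A suboptimal item with such a count was last proposed at a step $t'\ge\gamma't$, with UCB at most $\rho+o(1)$ by (5). This is impossible, because $V_{t'}\ge\rho'-o(1)$. So if one optimal item had count below $\gamma't$, the other would have count at least $(1-L\gamma')t$. By (4), its UCB would be below $\rho'$, a contradiction.

Parts (a) and (c) of Lemma 3 now give $V_{t+1}\le V_t+Ct^{-3/2}$ whenever $V_t\ge\rho'$. Hence, for large $t$,
$$\sup_{s\ge t}V_s\le\max\{V_t,\ \rho'+4/t\}+C/\sqrt t.$$
If $\limsup V_t<r$, then (5) gives $(\star)$. Otherwise $V_t\ge r-C/\sqrt t$ for all large $t$. Call this event $\mathcal F$.

On $\mathcal F$, suboptimal items are proposed $O(\log t)$ times, by Lemma 4(a). Both optimal items have counts at least $\gamma't$ and empirical means at least $r-O(\sqrt{\log t/t})$. On the other hand, the conditional means of all rewards sum to at most $rt-(1-p)\Delta N_t+O(\log t)$. Azuma's inequality and the Borel–Cantelli lemma show that both empirical means tend to $r$, and that
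$$N_t=O(\sqrt{t\log t}).\tag{6}$$

**Step 6: $\mathcal F$ has probability zero.** A *switch* is a step at which position 1 proposes one optimal item $a$ directly after the other one, $a'$. Its *run* is the maximal sequence of proposals of $a$ that starts there.

*There are many switches.* By (3), the smaller of the two optimal UCBs at position 1 falls by at least $c\sqrt{\log t/t}$ between steps $\varepsilon t$ and $t$, for a small constant $\varepsilon$. Each decrease is at most $C/t$, by Lemma 3(e), and is followed by a switch or a suboptimal proposal. So there are at least $c\sqrt{t\log t}$ switches up to $t$.

Fix a large integer $\ell$. The constants $c$ and $C$ will not depend on it. Call a switch at step $t$ *normal* if the following hold.

- The step $t$ is large in terms of $\ell$.
- The optimal items have counts at least $\gamma't$ at both positions.
- Their empirical means are sufficiently close, in terms of $\ell$, to $p$ at position 1 and to $r$ at position 2.

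Normality is determined by the past, and on $\mathcal F$ all but finitely many switches are normal. For $\ell$ steps after a normal switch, Lemma 3 describes the four optimal UCBs, up to a total error that is an arbitrarily small multiple of $1/t$. A UCB moves only when its item is proposed. Reward $\eta$ moves it by $(\eta-p)/s$ at position 1 and by $(\eta-r)/s$ at position 2, where $s\in[\gamma't,t]$ is the count at the switch.

*Many switches are aligned.* Call a switch *aligned* if $U_t(a)\ge U_t(a')-C_0/t$ at position 2, for a large constant $C_0$. At a normal switch, the two UCBs at position 1 differ by at most $C/t$. So a constant number of steps without a click there ends the run. Meanwhile, the optimal UCBs at position 2 move by at most $C/t$.

Hence, after a normal switch that is not aligned, with conditional probability at least $c$ the run ends in an aligned switch or a suboptimal proposal. By the strong law, on $\mathcal F$ there are at least $c\sqrt{t\log t}$ aligned normal switches up to $t$.

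*Aligned switches cause many duplicates.* Give a run the *score* $\ell$ if either position proposes a suboptimal item during it or directly after it. Otherwise, its score is its number of duplicates, truncated at $\ell$. For an aligned normal switch at step $t$, let
$$\eta_i=\mathbb 1\{\xi_{t+i-1,1}\le p\},\qquad \eta_i'=(1-\eta_i)\,\mathbb 1\{\xi_{t+i-1,2}\le p\}.$$
For $C\le j\le\ell$, consider the two events
$$\sum_{i\le h}(\eta_i-p)\ge1-p\ \text{ for all }1\le h\le j,\qquad\text{and}\qquad\sum_{i\le j}(\eta_i'-r)\le-\sqrt j.$$
The first has probability at least $c/\sqrt j$, since a centered random walk with bounded steps stays nonnegative for $j$ steps with at least that probability (Feller, 1971, XII.7). The second has probability at least $c$, by the central limit theorem. Both are increasing in the independent variables $\eta_i$ and $\mathbb 1\{\xi_{t+i-1,2}>p\}$, so they are positively correlated (Harris, 1960). They occur together with probability at least $c/\sqrt j$.

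Suppose that both occur and that the score is below $\ell$. Then the run lasts at least $j$ steps. Let $d$ of these $j$ steps be duplicates. If $d+2<\sqrt j$, consider the last of them in which position 2 proposes $a'$. At that step,
$$0\le U(a')-U(a)\le\frac{C_0}{t}-\frac{\sqrt j-d-2}{t}+\frac{d+1}{\gamma't}.$$
So in all cases $d\ge c\sqrt j-C$. Taking $j=v^2$, the score is at least $cv-C$ with probability at least $c/v$, for $C\le v\le\sqrt\ell$. Its conditional mean is therefore at least $c\log\ell-C$.

Runs are disjoint, and each score is determined by the time of the next switch. On $\mathcal F$, the scores of the runs completed by $t$ sum to at most $N_t+O(\ell\log t)$. The strong law gives
$$\liminf_{t\to\infty}\frac{N_t}{\sqrt{t\log t}}\ge c\log\ell-C\quad\text{almost surely on }\mathcal F.$$
This holds for every large $\ell$, which contradicts (6). ∎

### A.3 Proof of Theorem 3

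Let $r_k=\bar w(k)\prod_{i<k}(1-\bar w(i))$. Whenever position $k$ proposes an item $e\le k$, its mean reward is at least $r_k$. Its rewards can thus be thinned to independent Bernoulli variables with mean $r_k$, which only lowers its UCB.

For such variables, the UCB at step $t$ is below $r_k$ with probability at most $t^{-2}$ for UCB1, by Hoeffding's inequality and a union bound. For KL-UCB, the probability is at most $\lceil\phi(t)\log t\rceil e^{1-\phi(t)}$ (Garivier and Cappé, 2011, Theorem 10). Let $F$ count the steps up to $n$ in which this happens for some $e\le k\le K$. Then $\mathbb E[F]=O(\log n)$. In all other steps, position $k$ proposes an item with UCB at least $r_k$, because one of the items $1,\dots,k$ is available.

Let $I_k$ count the steps up to $n$ in which the items above position $k$ do not have attraction probabilities $\bar w(1),\dots,\bar w(k-1)$, in this order. In the remaining steps, no available item is more attractive than item $k$. Any less attractive item then has mean reward at most $r_k-3\delta$, for a small constant $\delta$.

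Apply (1) with $X=(\log n)/\delta$, which fails with probability $O(n^{-8})$. By Lemma 4(a), position $k$ proposes each less attractive item at most $F+C(I_k+\log n)$ times. Hence
$$I_{k+1}\le C(F+I_k+\log n).$$
Since $I_1=0$ and $\tilde R(n)\le I_{K+1}$, the theorem follows. ∎

### A.4 Proof of Theorem 4

The items are $x,y,z,g,d$. Let $\beta=1/40$ and $\delta=\beta/5$. The set of attractive items has the following distribution.

| Set | $\{g\}$ | $\{d\}$ | $\{y\}$ | $\{z\}$ | $\{d,x\}$ | $\{g,x,y\}$ | $\{x,y,z\}$ | $\emptyset$ |
|---|---|---|---|---|---|---|---|---|
| Probability$/\beta$ | 7 | 6 | 3 | 6 | 2 | 2 | 6 | 8 |

The next table gives click probabilities in units of $\beta$.

| First item | Click on it | $x$ second | $y$ second | $z$ second | $g$ second | $d$ second |
|---|---|---|---|---|---|---|
| $x$ | 10 | – | 3 | 6 | 7 | 6 |
| $y$ | 11 | 2 | – | 6 | 7 | 8 |
| $z$ | 12 | 4 | 5 | – | 9 | 8 |
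| $g$ | 9 | 8 | 9 | 12 | – | 8 |
| $d$ | 8 | 8 | 11 | 12 | 9 | – |

The greedy list is $(z,g)$, and every other set of two items is worse by at least $\beta$.

Mute position 1 as in Lemma 1, with $M$ a large constant and $b=\Theta(\log\log n)$ such that $\sigma_1\ge(\log n)^2$. Work under $\mathbb Q$, on event (1). Call a step *regular* if position 1 follows its schedule. Both $g$ and $d$ are available in regular steps. Muting can only raise the mean rewards at position 2, and they remain below $1/2$.

Item $g$ always has mean reward at least $7\beta$. By Lemma 4(c) and (1), its UCB is at least $7\beta-2\delta$ after a constant number of steps. In regular steps up to $\sigma_1$, all other items have mean reward at most $6\beta$. Lemma 4(a) gives
$$T_{\sigma_1}(d)\le Cb,\qquad T_{\sigma_1}(g)\ge\sigma_1/2.$$

Position 1 has proposed $x$ at least $\sigma_1/2$ times by step $\sigma_1$. By Lemma 1, it does not propose $x$ in $(\sigma_1,n]$. In that interval, item $d$ therefore has mean reward at least $8\beta$ whenever it is proposed. Its empirical mean is at least $8\beta-2\delta$ once its count reaches a constant multiple of $b$. By Lemma 4(c), this happens by step $e^{Cb}<\sigma_2$.

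Now let $\sigma_2<t\le n$ be regular, and suppose that $g$ was not proposed in any earlier regular step after $\sigma_2$. Then
$$S_{t-1}(g)\le(7\beta+\delta)T_{t-1}(g)+C\log n.$$
Its count is at least $(\log n)^2/2$, so $U_t(g)\le7\beta+2\delta<U_t(d)$. By induction, $g$ is absent from the list in every regular step of $(\sigma_2,n]$. There are $n-\mathrm{polylog}(n)$ such steps, and (2) completes the proof. ∎

## B Technical Lemmas

**Lemma 3.** *For $t\ge3$, both UCBs have the following properties. In (d) and (e), $\mu$ ranges over a fixed compact subset of $(0,1)$.*

*(a) $\max\{\mu,\,1-t^{-1/s}\}\le u(\mu,s,t)\le\mu+2\sqrt{\log t/s}$.*

*(b) $u$ is nondecreasing in $\mu$ and $t$, and $u(0,s,t)$ is strictly decreasing in $s$.*

*(c) $u(\mu,s,t+1)-\mu\le\big(1+\frac4{t\log t}\big)\big(u(\mu,s,t)-\mu\big)$.*

*(d) $u(\mu,s,t)\ge\mu+c\min\{1,\sqrt{\log t/s}\}$.*

*(e) For fixed $\gamma>0$, uniformly over $\gamma t\le s\le t$ and $\eta\in\{0,1\}$,*
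$$u\Big(\frac{s\mu+\eta}{s+1},s+1,t+1\Big)-u(\mu,s,t)=\frac{\eta-\mu}{s}+o(1/t).$$

*Proof.* For UCB1, these follow directly from the formula. Consider KL-UCB.

Part (b) follows from the monotonicity of the divergence and from $u(0,s,t)=1-e^{-\phi(t)/s}$. Part (a) then follows from $\log t\le\phi(t)\le4\log t$ and Pinsker's inequality.

Since $D_{\mathrm{KL}}(\mu\|\cdot)$ is convex and vanishes at $\mu$, the radius $u-\mu$ grows in one step by a factor of at most $\phi(t+1)/\phi(t)$. This gives (c), because $\phi'(t)\le4/t$. Part (d) follows from $D_{\mathrm{KL}}(\mu\|q)\le(q-\mu)^2/(q(1-q))$.

For (e), differentiate $D_{\mathrm{KL}}(\mu\|u)=v$, where $v=\phi(t)/s\to0$. This gives $\partial u/\partial\mu\to1$ and $\partial u/\partial v=O(v^{-1/2})$. One update changes $\mu$ by $(\eta-\mu)/(s+1)$ and $v$ by $O(\log t/t^2)$. ∎

**Lemma 4.** *The following hold at any position.*

*(a) If $U_t(e)\ge\theta$ and $S_{t-1}(e)\le(\theta-2\delta)T_{t-1}(e)+H$ with $H\ge0$, then $T_{t-1}(e)\le H/\delta+4\log t/\delta^2$.*

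*(b) In RankedUCB, an item that has earned nothing is proposed only when its count is the smallest.*

*(c) Suppose that $S_t(e)\le(1-3\delta)T_t(e)+X$ for all $e$ and $t$, and that item $a$ is available in all but $C'\log t$ of the first $t$ steps. Then $a$ is proposed $m$ times within $e^{Cm}$ steps, where $C$ depends only on $\delta$, $X$, $L$, and $C'$.*

*Proof.* Parts (a) and (b) follow from the corresponding parts of Lemma 3.

For (c), let $t\ge\delta^{-m}$ and suppose that $T_{2t}(a)<m$. By Lemma 3(a), the UCB of $a$ is at least $1-\delta$ in steps $t+1,\dots,2t$. So is the UCB of the proposal, whenever $a$ is available. Part (a) gives $t\le C\log(2t)$, which fails once $t$ exceeds a constant. ∎

**Proof of Lemma 1.** Let item $e$ be muted $n_e$ times, and let $m_e=\lceil(n_e+X)/\delta\rceil$. By (1), we always have $S_t(e)\le(\bar w(e)+\delta)T_t(e)+X$. The empirical mean of $e$ is at least $\bar w(e)-2\delta$ once its count reaches $m_e$.

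Let $\sigma_0$, $\sigma_1$, and $\sigma_2$ be the steps at which $x$, $y$, and $z$ reach these counts. Lemma 4(c) gives $\sigma_0\le C$ and the stated upper bounds.

After $\sigma_0$, the largest UCB is at least $3\delta$. Muted proposals earn nothing, so Lemma 4(a) gives
$$\min\{T_t(e),n_e\}\le C\log t\quad\text{for all }e\text{ and }t.$$
This yields the lower bounds on $\sigma_1$ and $\sigma_2$. Since $m_e\le2n_e/\delta$ for $e\ne x$, it also gives $T_t(y)\le C\log t$ for $t\le\sigma_1$, and $T_t(z)\le C\log t$ for $t\le\sigma_2$. The same bound holds up to $\sigma_2$ for the items outside $\{x,y,z\}$, because $C\log\sigma_2<M^2b$.

After $\sigma_1$, the largest UCB is at least $\bar w(y)-2\delta$. By Lemma 4(a), item $x$ is then proposed only when its count is at most $C\log t$. After $\sigma_2$, the same holds for every item other than $z$. These bounds cover all deviations from the schedule. ∎

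**Proof of Lemma 2.** Fix $\rho'\in(\rho,\rho'')$ and $0<\gamma<1/L$ with $\rho/(1-L\gamma)\le\rho'$. Let $Z_t$ be the second largest UCB at step $t$. The $L-1$ items that are not proposed have UCBs at most $Z_t$ and keep their statistics. By Lemma 3(c),
$$Z_{t+1}\le\Big(1+\frac4{t\log t}\Big)Z_t.\tag{7}$$

Call an item *heavy* at step $t$ if $T_{t-1}(e)\ge\gamma(t-1)$. A heavy item with empirical mean $\mu$ was last proposed at a step $t'\ge\gamma(t-1)$, where
$$Z_{t'}\le U_{t'}(e)\le\mu+C\sqrt{\log t/t}.$$
By (7), $Z_t\le\mu+C/\log t$. Some item is always heavy. If only one is, its count is at least $(1-L\gamma)(t-1)$, and so $\mu\le\rho'$.

Consider an epoch $h\le t\le h^2$ with $h>t_0$. Let $H_t$ be the set of items with $T_{t-1}(e)\ge\gamma(h-1)$. It contains the heavy items and only grows during the epoch. Let $W_t$ be the maximum of $\rho'$ and the second largest UCB in $H_t$, with $W_t=\rho'$ if $|H_t|=1$. For $Z'_t=\max\{\rho',Z_t\}$, the previous paragraph gives
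$$W_t\le Z'_t\le W_t+C/\log h.\tag{8}$$

While $H_t$ is unchanged, the proposal either lies outside it or has the largest UCB in it. So $W_t$ can increase only through the UCBs of items in $H_t$ that are not proposed. By parts (a) and (c) of Lemma 3, it increases by at most $C/(t\sqrt h)$ per step. These increases sum to at most $C/\log h$ over the epoch.

The set $H_t$ changes at most $L$ times. Applying (7) and (8) at each change gives
$$Z'_t\le Z'_h+C/\log h\quad\text{for }h\le t\le h^2.$$

By Lemma 4(b), all counts are at least $\lfloor t_0/L\rfloor$ after step $t_0$, so $Z'_{t_0+1}=\rho'$. We sum over the epochs $h=(t_0+1)^{2^j}$ for $j\ge0$, and obtain
$$Z'_t\le\rho'+2C/\log t_0\le\rho''\quad\text{for all }t>t_0.$$
Empirical means never exceed UCBs, so at most one of them exceeds $\rho''$. ∎
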